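\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\SetKwInput{KwInit}{Initialisation}
\DontPrintSemicolon

\begin{document}
\title{A Short Proof for Graph-Walking Program Mining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A graph-walking program leads from one vertex set to another by a sequence of tests on vertex features.
Belcak and Wattenhofer mine such programs by a backward search over pseudo-bases, and their main result is that the search is correct and complete.
We show that the printed algorithms fail on graphs with at most four vertices, repair them, and prove the result for the repaired search by a single chain of equivalences.
The one argument gives both guarantees, for colour and toset programs, exact and feasible.
\end{abstract}

\section{Introduction}

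Two groups of records in a graph database may be far apart and still be related in a way that is easy to state.
Graph-walking programs, introduced by Belcak and Wattenhofer \cite{bw}, state such a relationship as a list of directions.

As an example, suppose that a notice hangs in a set $S$ of offices.
Each day we name a type of office, and every office holding the notice takes it down and sends copies to all of its contacts of that type.
Which sequences of types leave the notice in exactly the offices $T$?
Looking back from the last day, we see two requirements on the day before.
Enough offices must hold the notice for all of $T$ to receive it, and no office may hold it that would send it outside $T$.
These are a lower and an upper bound on the set of holders, and our proof consists of carrying such bounds backwards without loss.

Formally, let $G$ be a finite directed graph with vertex set $V$, and let $S,T \subseteq V$ be non-empty.
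Write $N^+(A)$ and $N^-(A)$ for the sets of out- and in-neighbours of $A \subseteq V$.
An \textit{instruction} $c$ accepts a set $V_c$ of vertices, and a \textit{program} is a word of instructions, the empty one being $\epsilon$.
The \textit{endpoints} of a program started at $A$ are given by
\[
    E_\epsilon(A) = A, \qquad E_{pc}(A) = N^+(E_p(A)) \cap V_c .
\]
A program $p$ is \textit{exact} if $E_p(S) = T$ and \textit{feasible} if $\emptyset \neq E_p(S) \subseteq T$.
In a \textit{colour program} each instruction accepts one colour class.
In a \textit{toset program} it is a formula that compares totally ordered features with constants.

The main result of \cite{bw}, Propositions 2 and 4 there, concerns two backward searches: VIBE for colour programs and BPF for toset programs.
It asserts that they are \textit{correct} (every output is exact) and \textit{complete} (stage $\ell$ finds every exact program of length $\ell$, up to equivalence of criteria in the toset case).
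Testing all words in turn would also have these properties.
The content of the result is that the search keeps them when it is pruned to minimal covers, called \textit{pseudo-bases}.

For the algorithms as printed the assertion is false (Example \ref{ex:fail}), so any proof has to amend them.
We keep the backward search, the pseudo-bases and the restriction to vertices reachable from $S$, and we prove both guarantees for all $G,S,T$.

The argument in \cite{bw} has one induction for correctness and another, resting on an auxiliary lemma, for completeness.
It is then sketched a second time for toset programs, using a notion of consistency and decision trees.
We use one lemma, and we show that the truth of one statement is unchanged as a cut moves along the program.
At one end the statement says that the program reaches its goal, and at the other that it is output.

We discuss earlier work (Section \ref{sec:related}), give the proof in the setting of colour programs (Section \ref{sec:colour}), and read off the toset case (Section \ref{sec:toset}).
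The main result consists of Lemma \ref{lem:step} and Theorems \ref{thm:main} and \ref{thm:toset}, and depends on no other statement.

\section{Related Work}
\label{sec:related}

The proof draws on program mining, automata theory and verification.

The closest work is \cite{bw} itself.
The problem, the pseudo-bases, the design of the search and the idea of enclosing endpoints between two sets all come from there.
We know of no other proof or correction of its main result.
Our contributions are the counterexamples, the repair, and the observation that after the repair each step of the search is an equivalence.

In automata theory, the maps $E_c$ are the transitions of the subset construction of Rabin and Scott \cite{rs}.
The exact programs over a finite set of instructions therefore form a regular language, which can be listed by length with the methods of \cite{as,fm}.
This gives a different mining algorithm and does not address the pseudo-basis search.
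Bondar and Volkov \cite{bv} show that reachability of a prescribed subset is PSPACE-complete, and Remark \ref{rem:np} follows their use of Kozen's theorem \cite{kozen}.

Both halves of our lemma are familiar in verification.
The upper bound is Dijkstra's weakest liberal precondition \cite{dijkstra}, which also drives the backward antichain algorithms for finite automata \cite{ddhr,dr}.
The lower bound represents an upward-closed family by its minimal members, as in backward coverability analysis \cite{acjt}.
Pruning such an analysis by an over-approximation of forward reachability is also standard; see \cite{gls}.

\section{Simple Colour Programs}
\label{sec:colour}

Fix a finite set $\Sigma$ of instructions.
In this section they may be read as colours, but the proofs never use that the sets $V_c$ are disjoint.

\subsection{Preliminaries}

Put $L_0 = S$ and $L_{i+1} = N^+(L_i)$, so that $E_p(S) \subseteq L_i$ for every $p$ of length $i$.

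\begin{definition}[Valid Program]
Let $\mathcal{T} = \{T\}$ when mining exact programs and $\mathcal{T} = \{\{t\} : t \in T\}$ when mining feasible ones.
A program $p$ is valid if $B \subseteq E_p(S) \subseteq T$ for some $B \in \mathcal{T}$.
\end{definition}

Thus valid means exact in the first case and feasible in the second.

\begin{definition}[Pseudo-Basis \cite{bw}]
Let $B \neq \emptyset$.
A set $B'$ is a $c$-pseudo-basis for $(B,M)$ if $B \subseteq E_c(B') \subseteq M$ and the first inclusion fails once any vertex is removed from $B'$.
In particular $B' \neq \emptyset$.
\end{definition}

\begin{definition}[Safe Set]
$U_c(M) = \{ v \in V : E_c(\{v\}) \subseteq M \}$.
\end{definition}

\begin{lemma}[One Step Back]
\label{lem:step}
Let $A,B,M \subseteq V$ with $B \neq \emptyset$. Then
\[
    B \subseteq E_c(A) \subseteq M
    \iff
    B' \subseteq A \subseteq U_c(M) \text{ for some $c$-pseudo-basis $B'$ for $(B,M)$.}
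\]
\end{lemma}

\begin{proof}
Since $E_c(A) = \bigcup_{v \in A} E_c(\{v\})$, the two upper inclusions are equivalent.
Suppose that they hold.
If $A$ contains a pseudo-basis $B'$, then $B \subseteq E_c(B') \subseteq E_c(A)$.
If $B \subseteq E_c(A)$, take a minimal $B' \subseteq A$ with $B \subseteq E_c(B')$.
It is a pseudo-basis because $E_c(B') \subseteq E_c(A) \subseteq M$. \qed
\end{proof}

\subsection{Viable Injection Basis Enumeration}

The search looks only at places where a program could be after the appropriate number of steps.

\begin{definition}[Windows]
Families $\mathcal{W}_0, \mathcal{W}_1, \dotsc$ of vertex sets are windows if, for every program $p$ of length $i$, some member of $\mathcal{W}_i$ contains $E_p(S)$.
\end{definition}

VIBE uses the \textit{colour windows} $\mathcal{W}_0 = \{S\}$ and $\mathcal{W}_i = \{ L_i \cap V_d : d \in \Sigma \}$ for $i \geq 1$.
BPF uses the \textit{layer windows} $\mathcal{W}_i = \{L_i\}$.
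In Algorithm \ref{alg:search}, a triple $(\sigma,B,M) \in Q_i$ holds a suffix $\sigma$ that is to be run after $i$ steps, and two bounds on the set it is run from.

\begin{algorithm}[ht]
\caption{Pseudo-basis search, repaired}
\label{alg:search}
\KwInit{$P \gets \emptyset$}
\ForEach{$\ell = 0,1,2,\dotsc$ such that $L_\ell$ contains a member of $\mathcal{T}$}{
    $Q_\ell \gets \{ (\epsilon, B, T) : B \in \mathcal{T} \}$\label{line:start}\;
    \For{$i = \ell, \ell-1, \dotsc, 1$}{
        $Q_{i-1} \gets \emptyset$\;
        \ForEach{$(\sigma,B,M) \in Q_i$, $c \in \Sigma$ and $W \in \mathcal{W}_{i-1}$\label{line:choose}}{
            $M' \gets W \cap U_c(M)$\label{line:upper}\;
            \ForEach{$c$-pseudo-basis $B' \subseteq M'$ for $(B,M)$}{
                add $(c\sigma, B', M')$ to $Q_{i-1}$\label{line:add}\;
            }
        }
    }
    \ForEach{$(p,B,M) \in Q_0$ with $B \subseteq S \subseteq M$\label{line:accept}}{
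        add $p$ to $P$\;
    }
}
\end{algorithm}

A $c$-pseudo-basis exists only if $B \subseteq V_c$, so line \ref{line:choose} may pass over all other $c$.
With colours, colour windows and $\mathcal{T} = \{T\}$, the algorithm is VIBE, written level by level, with three changes.
\begin{enumerate}
    \item Line \ref{line:upper} has $U_c(M)$ where VIBE has $N^-(B)$.
    Every $c$-pseudo-basis for $(B,M)$ lies in both sets, so a given triple yields the same pseudo-bases as before and only the recorded upper bound differs.
    \item Line \ref{line:accept} tests $S \subseteq M$, as BPF does. VIBE tests $S \subseteq N^-(E_{c_1}(B))$, where $c_1$ is the first instruction of $p$.
    \item Line \ref{line:start} starts each stage afresh. VIBE resumes from the triples left by the previous stage.
\end{enumerate}

\begin{theorem}
\label{thm:main}
For any finite $\Sigma$ and any windows, each stage of Algorithm \ref{alg:search} terminates, and the algorithm is
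\begin{enumerate}
    \item correct: stage $\ell$ adds to $P$ only valid programs of length $\ell$;
    \item complete: stage $\ell$ adds all of them, and is skipped only if there are none.
\end{enumerate}
\end{theorem}

\begin{proof}
The loops within a stage range over finite sets, and the claim about skipping follows from $E_p(S) \subseteq L_\ell$.
In a stage that is executed, fix any $p = c_1 \cdots c_\ell$ and put $A_i = E_{c_1 \cdots c_i}(S)$.
For $0 \leq i \leq \ell$ consider the statement
\[
    H_i: \qquad B \subseteq A_i \subseteq M \quad \text{for some } (c_{i+1} \cdots c_\ell, B, M) \in Q_i .
\]
By line \ref{line:start}, $H_\ell$ says that $p$ is valid.
By line \ref{line:accept}, $H_0$ says that $p$ is added to $P$.

By lines \ref{line:choose}--\ref{line:add}, $H_{i-1}$ says that
\[
    B' \subseteq A_{i-1} \subseteq W \cap U_{c_i}(M)
\]
for some $(c_{i+1} \cdots c_\ell, B, M) \in Q_i$, some $c_i$-pseudo-basis $B'$ for $(B,M)$ and some $W \in \mathcal{W}_{i-1}$.
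There is always a window containing $A_{i-1}$, so $W$ can be deleted from this condition.
By Lemma \ref{lem:step}, what remains is $H_i$.
Hence $H_0 \Leftrightarrow H_1 \Leftrightarrow \dots \Leftrightarrow H_\ell$. \qed
\end{proof}

This settles colour programs, both exact and feasible.
We now show why the printed algorithms had to be changed.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth, v/.style={circle,draw,inner sep=0pt,minimum size=6mm}, src/.style={v,fill=black!15}]
    \node[src] (s1) at (0,1) {$s$};   \node[src] (r1) at (0,0) {$s'$};
    \node[v,double] (t1) at (1.6,1) {$t$}; \node[v] (u1) at (1.6,0) {$u$};
    \draw[->] (s1) -- (t1); \draw[->] (r1) -- (t1); \draw[->] (r1) -- (u1);
    \node at (0.8,-0.7) {(a)};
    \node[src] (s2) at (4,1) {$s$};   \node[src] (r2) at (4,0) {$s'$};
    \node[v,double] (t2) at (5.6,1) {$t$};
    \draw[->] (s2) -- (t2);
    \node at (4.8,-0.7) {(b)};
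    \node[src] (s3) at (8,1) {$s$};   \node[v] (a3) at (8.8,0) {$a$};
    \node[v,double] (t3) at (9.6,1) {$t$};
    \draw[->] (s3) -- (t3); \draw[->] (s3) -- (a3); \draw[->] (a3) -- (t3);
    \node at (8.8,-0.7) {(c)};
\end{tikzpicture}
\caption{Counterexamples to the printed algorithms. Every vertex has colour $c$, the shaded vertices form $S$, and $T = \{t\}$.}
\label{fig:fail}
\end{figure}

\begin{example}[The Printed Algorithms]
\label{ex:fail}
Let all vertices have colour $c$ and let $T = \{t\}$ (Figure \ref{fig:fail}).
\begin{enumerate}
    \item[(a)] Take $S = \{s,s'\}$ and edges $s \to t$, $s' \to t$, $s' \to u$.
    VIBE finds the pseudo-basis $\{s\}$ and outputs $c$, since $N^-(E_c(\{s\})) = S$.
    But $E_c(S) = \{t,u\}$, so VIBE is not correct.
    \item[(b)] Take $S = \{s,s'\}$ and the single edge $s \to t$.
    The program $c$ is exact, yet VIBE and BPF both reject it because $s' \notin N^-(\{t\})$.
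    So neither is complete.
    \item[(c)] Take $S = \{s\}$ and edges $s \to t$, $s \to a$, $a \to t$.
    In both algorithms stage 1 leaves only the lower bound $\{s\}$, which stage 2 cannot extend because $s$ has no in-neighbour.
    The exact program $cc$ is missed.
\end{enumerate}
\end{example}

In (c), triples pruned for one length are reused for another.
Reuse becomes legitimate with the windows $\mathcal{W}_i = \{V\}$, since $Q_{\ell-n}$ then depends only on $n$.

The proof also identifies the suffixes that survive the pruning.
Call $\sigma$ \textit{valid from} $A$ if it is valid with $A$ in the place of $S$.

\begin{corollary}
\label{cor:prune}
Use colour or layer windows, let stage $\ell$ be executed, and let $\sigma$ have length $\ell - i$, where $0 \leq i < \ell$.
Then $\sigma$ occurs in $Q_i$ if and only if, for some $W \in \mathcal{W}_i$, it is valid from $K_W = \{ v \in W : E_\sigma(\{v\}) \subseteq T \}$.
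\end{corollary}

\begin{proof}
Let $A \subseteq W \in \mathcal{W}_i$.
Any $j$ steps take $A$ into a member of $\mathcal{W}_{i+j}$, so the proof of $H_i \Leftrightarrow H_\ell$ applies with $A_i = A$.
Thus $\sigma$ is valid from $A$ if and only if $B \subseteq A \subseteq M$ for some $(\sigma,B,M) \in Q_i$.
Taking $A = K_W$ gives one direction.
Conversely, each $(\sigma,B,M) \in Q_i$ has $B \subseteq M \subseteq W$ for some $W \in \mathcal{W}_i$, so $\sigma$ is valid from $B$.
Then $B \subseteq K_W$ and $E_\sigma(B) \subseteq E_\sigma(K_W) \subseteq T$. \qed
\end{proof}

The repaired search therefore keeps a suffix only if it really works from some subset of a window, and this can be tested in polynomial time.

\section{Simple Toset Programs}
\label{sec:toset}

Now each vertex $v$ has a vector $\phi(v)$ of finitely many features, each ranging over a totally ordered set.
We count ``unassigned'' as one more value of a feature.

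\begin{definition}[Criterion \cite{bw}]
An atom $(f,\omega,\nu)$ compares feature $f$ with the constant $\nu$ by $\omega \in \{<,\leq,=,\geq,>\}$.
A criterion $c$ is built from atoms by conjunction and disjunction, and $V_c$ is the set of vertices whose feature vectors satisfy it.
\end{definition}

\begin{definition}[Equivalence]
Fix a finite set $D \supseteq \phi(V)$ of feature vectors.
Two criteria are equivalent if they agree on $D$.
Two programs of the same length are equivalent if their criteria are equivalent at every step.
\end{definition}

Criterion equivalence is not defined formally in \cite{bw}.
For $D = \phi(V)$ ours means accepting the same vertices.
If the feature spaces are finite, $D$ may consist of all vectors, and we obtain logical equivalence.
For infinite feature spaces no finite output can in general be complete up to logical equivalence: on the single edge $s \to t$, with one integer feature and $\phi(t) = 0$, every atom $(f,\leq,\nu)$ with $\nu \geq 0$ is an exact program.

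For $\emptyset \neq Y \subseteq D$, the criterion
\[
    \kappa_Y = \bigvee_{y \in Y} \bigwedge_f \, (f,=,y_f)
\]
is satisfied by the vectors in $Y$ and by no others.

\begin{theorem}
\label{thm:toset}
With $\Sigma = \{ \kappa_Y : \emptyset \neq Y \subseteq D \}$ and layer windows, Algorithm \ref{alg:search} is
\begin{enumerate}
    \item correct: every program in $P$ is a valid toset program;
    \item complete: after stage $\ell$, every valid toset program of length $\ell$ is equivalent to exactly one program in $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each criterion of a valid program accepts some vertex, so it is equivalent to exactly one $\kappa_Y$.
Equivalent programs have the same endpoints.
Apply Theorem \ref{thm:main}. \qed
\end{proof}

This is our repair of BPF.
The safe set replaces both the in-neighbourhood and the consistency filter, each stage starts afresh, and the search branches on criteria.
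The printed BPF instead fits one program to each chain of pseudo-bases after the search, which is too few.
For instance, take $S = \{s\}$, $T = \{t\}$, edges $s \to a$, $s \to b$, $a \to t$, and four distinct feature vectors.
The only chain is $\{s\},\{a\},\{t\}$, but the first criterion of an exact program may accept or reject $b$.

If not all programs are wanted, the choice of criteria can still be postponed as in BPF.
The \textit{restricted search} tries only $c = \kappa_{\phi(B)}$ on line \ref{line:choose}.
In either search, a \textit{chain} is the sequence of bounds $(B_0,M_0), \dotsc, (B_\ell,M_\ell)$ obtained by tracing an accepted triple back to $Q_\ell$.
We order the programs $\kappa_{Y_1} \cdots \kappa_{Y_\ell}$ of each length by stepwise inclusion of the sets $Y_i$.

\begin{corollary}
\label{cor:deferred}
In the setting of Theorem \ref{thm:toset}:
\begin{enumerate}
    \item Given a chain, any criteria $c_1, \dotsc, c_\ell$ such that $c_i$ accepts all of $B_i$ and none of $N^+(M_{i-1}) \setminus M_i$ form a valid program. One such choice is $c_i = \kappa_{\phi(B_i)}$.
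    \item The restricted search outputs every minimal valid program, and hence a program of every length for which a valid one exists.
\end{enumerate}
\end{corollary}

\begin{proof}
\begin{enumerate}
    \item If $B_{i-1} \subseteq A \subseteq M_{i-1}$, then $B_i \subseteq N^+(A) \subseteq N^+(M_{i-1})$, and so $B_i \subseteq E_{c_i}(A) \subseteq M_i$.
    Starting from $A = S$ gives validity.
    The instruction $\kappa_{Y_i}$ used by the search at step $i$ meets both requirements by construction.
    Hence $\phi(B_i) \subseteq Y_i$, and $\kappa_{\phi(B_i)}$ meets them too.
    \item A minimal valid program $\kappa_{Y_1} \cdots \kappa_{Y_\ell}$ has a chain in the full search.
    Item 1 and minimality give $Y_i = \phi(B_i)$ for all $i$, so the restricted search builds the same chain. \qed
\end{enumerate}
\end{proof}

\begin{remark}
\label{rem:np}
Propositions 1 and 3 of \cite{bw}, which are separate from its main result, place the mining problems in NP.
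Their proofs check a given program in polynomial time but do not bound its length.
Without such a bound the existence problems are PSPACE-hard, so we do not claim those propositions.

Indeed, it is PSPACE-complete to decide whether given complete deterministic finite automata over a common alphabet accept a common word \cite{kozen}.
Make their state sets disjoint and let $\delta$ be the joint transition function.
Create a vertex $(q,a,j)$ of colour $a$ for every state $q$, letter $a$ and $j \in \{0,1\}$, and two vertices $t,u$ of a new colour $\#$.
Give $(q,a,j)$ an edge to $(\delta(q,b),b,1-j)$ for every letter $b$, and an edge to $t$ if $q$ is accepting and to $u$ otherwise.
Let $S$ consist of the $(q,a,0)$ with $q$ initial, and let $T = \{t\}$, so that exact and feasible coincide.
The valid colour programs are the words $w\#$ with $w$ accepted by all the automata.
With colour as the only feature, any valid toset program can be narrowed to a valid colour program by reading the colours along one of its walks to $t$, so the reduction covers toset programs as well.
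\end{remark}

\section{Conclusion}

We have repaired the pseudo-basis search of Belcak and Wattenhofer and proved it correct and complete for colour and toset programs.
The reason is that the sets which one instruction takes between $B$ and $M$ are exactly those lying between a pseudo-basis and the safe set $U_c(M)$.
Since this is an equivalence, one argument yields both guarantees, and since it holds for arbitrary sets $V_c$, the toset case needs no second proof.

We make no claim of improved worst-case running time.
Corollary \ref{cor:prune} shows that the surviving suffixes can be recognised without listing any pseudo-bases, and it would be worth measuring what this saves on real graph databases.

\begin{thebibliography}{11}

\bibitem{acjt}
Abdulla, P.A., \v{C}er\={a}ns, K., Jonsson, B., Tsay, Y.K.: General decidability theorems for infinite-state systems. In: LICS 1996, pp. 313--321 (1996)

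\bibitem{as}
Ackerman, M., Shallit, J.: Efficient enumeration of words in regular languages. Theoretical Computer Science \textbf{410}(37) (2009)

\bibitem{bw}
Belcak, P., Wattenhofer, R.: Deterministic graph-walking program mining. arXiv:2208.10290 (2022)

\bibitem{bv}
Bondar, E.A., Volkov, M.V.: Completely reachable automata. arXiv:1607.00554 (2016)

\bibitem{ddhr}
De Wulf, M., Doyen, L., Henzinger, T.A., Raskin, J.F.: Antichains: a new algorithm for checking universality of finite automata. In: CAV 2006. Springer (2006)

\bibitem{dijkstra}
Dijkstra, E.W.: A Discipline of Programming. Prentice-Hall (1976)

\bibitem{dr}
Doyen, L., Raskin, J.F.: Antichain algorithms for finite automata. In: TACAS 2010. Springer (2010)

\bibitem{fm}
Francis, N., Marsault, V.: Enumerating regular languages in radix order: revisiting the Ackerman--Shallit algorithm. arXiv:2310.13309 (2023)

\bibitem{gls}
Geffroy, T., Leroux, J., Sutre, G.: Occam's razor applied to the Petri net coverability problem. arXiv:1607.05956 (2016)

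\bibitem{kozen}
Kozen, D.: Lower bounds for natural proof systems. In: FOCS 1977, pp. 254--266 (1977)

\bibitem{rs}
Rabin, M.O., Scott, D.: Finite automata and their decision problems. IBM Journal of Research and Development \textbf{3}(2), 114--125 (1959)

\end{thebibliography}

\end{document}
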